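\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\p{\partial}
\def\eps{\varepsilon}
\def\argmin{\mathop{\rm argmin}}
\def\sgn{\mathop{\rm sgn}}
\def\dist{\mathop{\rm dist}}
\def\cN{\mathcal{N}}
\def\fA{\mathfrak{A}}

\title[The Active Set for the Obstacle Problem of Plates]
{The Active Set of a Partition of Unity Method for the Obstacle Problem of Clamped Kirchhoff Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The biquadratic flat-top partition of unity method for the plate obstacle problem imposes the constraint at nine nodes per patch. We determine which of them are active on uniform square grids, for a $C^4$ obstacle $\psi$ and a continuous load $f$ such that $\Delta^2\psi-f$, $\partial_1^3\psi$ and $\partial_2^3\psi$ are nonzero almost everywhere on the coincidence set. At almost every point of that set, exactly one node of the patch is active once the mesh is fine enough. It is a corner node selected by the signs of the two third derivatives. The analysis uses no maximum principle. It also shows that, for classical $C^1$ elements with vertex constraints on uniform meshes, the active set converges in measure to the coincidence set if $\Delta^2\psi-f\neq0$ almost everywhere there.
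\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Consider a plate that is clamped along the boundary of a bounded polygon $\O\subset\R^2$, carries a load $f\in L_2(\O)\cap C(\O)$, and lies above an obstacle $\psi\in C(\bar\O)\cap C^4(\O)$ that is negative on $\p\O$. Its displacement is
\begin{equation}\label{eq:OP}
 u=\argmin_{v\in K}\Big[\frac12a(v,v)-(f,v)\Big],\qquad
 K=\{v\in H^2_0(\O):\,v\geq\psi\},
\end{equation}
where $a(v,w)=\int D^2v:D^2w\,dx$ and $(v,w)=\int vw\,dx$. We put
\begin{equation*}
 I=\{x\in\O:\,u(x)=\psi(x)\}\qquad\text{and}\qquad \mu=\Delta^2\psi-f.
\end{equation*}
The coincidence set $I$ is compact, and $\mu$ is the contact pressure in its interior.

Brenner, Davis and Sung \cite{BDS14} discretized \eqref{eq:OP} by a flat-top partition of unity method (PUM), whose set $\cN_h$ of constrained nodes has nine points per patch. In \cite{BDS18} they applied the primal-dual active set algorithm \cite{HIK} and constructed additive Schwarz preconditioners for the linear systems posed on the inactive nodes. Their estimates treat the active set as an arbitrary subset of $\cN_h$. The goal of this paper is to find out which subset $\fA_h$ the algorithm actually returns.

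One would expect $\fA_h$ to consist of the nodes in $I$, apart from a layer along the free boundary. This is false. Suppose that the patches form a uniform square grid, and that $\mu$, $\p_1^3\psi$ and $\p_2^3\psi$ are nonzero almost everywhere on $I$, as they are in the experiments of \cite{BDS18}. We prove that
\begin{equation}\label{eq:Ninth}
 \lim_{h\to0}\frac{\#\fA_h}{\#\cN_h}=\frac19\,\frac{|I|}{|\O|}.
\end{equation}
On all but $o(h^{-2})$ of the patches in $I$, the discrete plate rests on a single corner node, the one in the direction $-(\sgn\p_1^3\psi,\,\sgn\p_2^3\psi)$ from the center. This node carries the whole contact force of the patch, and the plate clears the other eight by distances of order $h^3$ that we compute explicitly. The result holds for every width of the flat top and requires no regularity of the free boundary.

The cause is a mismatch of two scales. The Galerkin error for a smooth function has a periodic oscillation of size $h^3$, whereas a bounded pressure can only bend the plate by $O(h^4)$ across one patch. The pressure is therefore too weak to flatten the oscillation. We carry out the analysis for a class of conforming methods on periodic meshes. When there is one constraint per period, as for the Bogner--Fox--Schmit, Hsieh--Clough--Tocher and Argyris elements with vertex constraints, it yields convergence in measure of the active set to $I$, provided $\mu\neq0$ almost everywhere on $I$.

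For second order problems, convergence of discrete coincidence sets was obtained by Brezzi and Caffarelli \cite{BC} by means of a discrete maximum principle, and by Nochetto \cite{Nochetto} for sets defined through a threshold. For plates, the results that we know of are of the second kind (cf.\ \cite{BSZZ} and \cite[Remark~3.4]{BDS14}). Under additional assumptions on the exact solution, they concern the set where $u_h-\psi$ is below a tolerance at least as large as the maximum norm error. Such a tolerance hides the pattern described above, and these sets are not the ones that enter the solver. Oscillating coincidence sets were studied by Abedin and Feldman \cite{AF} for a membrane on an oscillating obstacle. In our case the obstacle is smooth and the oscillation is created by the discretization.

Several of our tools come from elsewhere. Periodic cell problems for finite element errors are used in the theory of superconvergence \cite{Wahlbin}, and local energy estimates based on superapproximation go back to \cite{NS}. Comparing a solution with corrected polynomials on a sequence of scales is an idea from homogenization \cite{AL}. Energy methods were used in place of the maximum principle by Bernis \cite{Bernis} to prove that solutions of certain higher order problems have compact support.

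We describe the discretizations in Section~\ref{sec:Methods} and solve the cell problems in Section~\ref{sec:Correctors}. The key estimate is derived in Section~\ref{sec:Decay}. We identify the active set locally in Section~\ref{sec:Local} and globally in Section~\ref{sec:Global}. Consequences for the preconditioners of \cite{BDS18} are given in Section~\ref{sec:Auxiliary}, and Section~\ref{sec:Conclusions} contains some concluding remarks.

\section{Periodic Discretizations}\label{sec:Methods}
Let $V_h\subset H^2_0(\O)$ be a finite dimensional space whose degrees of freedom include the values on a finite set $\cN_h\subset\O$. The discrete solution $u_h$ minimizes the energy in \eqref{eq:OP} over $K_h=\{v\in V_h:\,v\geq\psi\text{ on }\cN_h\}$. Together with a multiplier $\lambda_h$ it satisfies
\begin{gather}
 a(u_h,v)-(f,v)=\sum_{p\in\cN_h}\lambda_h(p)v(p)\qquad\forall\,v\in V_h,\label{eq:KKT1}\\
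 u_h\geq\psi,\quad\lambda_h\geq0,\quad\lambda_h(u_h-\psi)=0\qquad\text{on }\cN_h.\label{eq:KKT2}
\end{gather}
When the primal-dual active set algorithm terminates, its active set is
\begin{equation*}
 \fA_h=\{p\in\cN_h:\,\lambda_h(p)>0\}.
\end{equation*}

\subsection{Assumptions}
Let $Q_R=(-R,R)^2$ and $T_i=i+[-\frac12,\frac12)^2$ for $i\in\Z^2$. Given a finite nonempty set $\Sigma\subset T_0$, we put $\cN=\Sigma+\Z^2$. Given finitely many compactly supported functions $\varphi_l\in W^2_\infty(\R^2)$, we put $\varphi_{l,i}=\varphi_l(\cdot-i)$. We denote by $V$ the space of all sums $\sum c_{l,i}\varphi_{l,i}$, by $V_c$ the space of finite sums, and by $V(Q_R)$ the span of the $\varphi_{l,i}$ supported in $Q_R$. Finally, $W$ is the span of the products $\zeta v$ with $\zeta\in C^\infty(\R^2)$ and $v\in V$.

We call a method \emph{periodic} if it has the following properties.
\begin{itemize}
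\item[(P1)] The coefficients of a member of $V$ are unique, and $V$ contains the quadratic polynomials.
\item[(P2)] There is a linear projection $\Pi$ from $W$ onto $V$ that commutes with integer translations and preserves the values on $\cN$.
\item[(P3)] The coefficients of $\Pi(\zeta v)$ satisfy $|c_{l,i}|\leq C\|\zeta\|_{W^2_\infty(T_i)}\|v\|_{L_\infty(T_i)}$.
\item[(P4)] Outside a layer of width $O(h)$ along $\p\O$, the basis functions of $V_h$ and the set $\cN_h$ are the images of the $\varphi_{l,i}$ and $\cN$ under a map $\xi\mapsto x_h+h\xi$.
\item[(P5)] $u_h\to u$ uniformly on $\bar\O$ as $h\to0$.
\end{itemize}
The squares $T_i$ and their images are called cells. The nodes of an interior cell with center $y$ are $y+h\sigma$, $\sigma\in\Sigma$. Constants denoted by $C$ may change from line to line and never depend on $h$ or on the radii $R$ and $r$ below.

\subsection{The Partition of Unity Method}
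Fix $b\in(0,\frac12)$. Let $\omega$ be the even $C^1$ function on $\R$ that equals $1$ on $[0,b]$, is a cubic polynomial on $[b,1-b]$, and vanishes on $[1-b,\infty)$. Its integer translates sum to $1$. On square patches, the PUM of \cite{BDS14,BDS18} is given by
\begin{equation*}
 \Sigma=\{-b,0,b\}^2,\qquad
 \varphi_\sigma(\xi)=\omega(\xi_1)\omega(\xi_2)q_\sigma(\xi)\quad(\sigma\in\Sigma),
\end{equation*}
where the $q_\sigma$ are the biquadratic Lagrange polynomials for $\Sigma$. The computations in \cite{BDS14} correspond to $b=\frac13$. The coefficients of $v\in V$ are its values on $\cN$, so (P1)--(P3) hold for nodal interpolation. Property (P4) holds by construction, and by \cite[Corollary~3.3]{BDS14}
\begin{equation}\label{eq:Error}
 \|u-u_h\|_{L_\infty(\O)}\leq Ch^\alpha,
\end{equation}
where $\alpha\in(\frac12,1]$ depends on $\O$ and equals $1$ if $\O$ is convex.

\subsection{Classical Elements}\label{subsec:Classical}
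Let $\O$ be a square. We may use the Bogner--Fox--Schmit element on a uniform grid, or the Hsieh--Clough--Tocher or Argyris element on the same grid cut by parallel diagonals, with constraints at the vertices (cf.\ \cite{BSZ}). Then $\Sigma=\{0\}$. The degrees of freedom are point values of derivatives of order at most two, and (P1)--(P4) hold for the nodal interpolation operator.

Property (P5) is standard. Since $\psi<0$ on $\p\O$, the set $K\cap C_c^\infty(\O)$ is dense in $K$, and interpolation provides $v_h\in K_h$ with $v_h\to u$ in $H^2(\O)$. Hence $u_h$ is bounded in $H^2_0(\O)$, and the energy of any weak limit is at most that of $u$. By the compact embedding into $C(\bar\O)$, such a limit is a uniform limit and belongs to $K$. It therefore equals $u$.

\subsection{Superapproximation}
Fix an integer $d$ such that all $\varphi_l$ are supported in $Q_d$. For $T=T_i$, let $T^*$ be the closed square formed by the cells $T_j$ with $|j-i|_\infty\leq d$. The restriction of $V$ to $T$ or $T^*$ is finite dimensional, so inverse estimates are available there.

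For $\zeta\in C^\infty(\R^2)$, $w\in V$ and $z\in T^*$ we have
\begin{multline}\label{eq:Super}
 \|D^2\Pi(\zeta w)-\zeta(z)D^2w\|_{L_2(T)}\\
 \leq C\big(|\zeta|_{W^1_\infty(T^*)}|w|_{H^1(T^*)}
 +|\zeta|_{W^2_\infty(T^*)}\|w\|_{L_\infty(T^*)}\big).
\end{multline}
Indeed, if $\zeta_1$ is the first order Taylor polynomial of $\zeta$ at $z$, then
\begin{equation*}
 \zeta w=\zeta(z)w+(\zeta_1-\zeta(z))w(z)+(\zeta-\zeta_1)w(z)+(\zeta-\zeta(z))(w-w(z)).
\end{equation*}
The first two terms are reproduced by $\Pi$, and the second is affine. To the last two we apply (P3) and the estimate $\|w-w(z)\|_{L_\infty(T^*)}\leq C|w|_{H^1(T^*)}$.

We fix $\eta\in C_c^\infty(Q_{3/4})$ with $0\leq\eta\leq1$ and $\eta=1$ on $Q_{1/2}$, and put $\eta_R=\eta(\cdot/R)$. For large $R$, (P3) and \eqref{eq:Super} with $w=1$ give
\begin{equation}\label{eq:Cutoff}
 \Pi\eta_R\in V(Q_R),\qquad\|\Pi\eta_R\|_{L_\infty(\R^2)}\leq C,\qquad
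 |\Pi\eta_R|_{H^2(\R^2)}\leq CR^{-1}.
\end{equation}

\section{Periodic Correctors}\label{sec:Correctors}
A function is called periodic if it is invariant under $\Z^2$. By (P1) we can write $1=\sum_{l,i}c_l\varphi_{l,i}$, with coefficients that do not depend on $i$. The integer translates of $\phi=\sum_lc_l\varphi_l\in V_c$ then sum to $1$.

\begin{lemma}\label{lem:Cell}
Let $\ell$ be a linear functional on $V_c$ that is invariant under integer translations and satisfies $\ell(\phi)=0$. Then there is a periodic $w\in V$, unique up to a constant, such that $a(w,v)=\ell(v)$ for all $v\in V_c$.
\end{lemma}
\begin{proof}
The functions $\bar\varphi_l=\sum_i\varphi_{l,i}$ form a basis of the periodic members of $V$, and it suffices to test with $v=\varphi_l$. The matrix
$a(\bar\varphi_k,\varphi_l)=\int_{T_0}D^2\bar\varphi_k:D^2\bar\varphi_l\,d\xi$
is symmetric. Its kernel is spanned by $(c_l)$, because periodic affine functions are constant. Thus $\ell(\phi)=0$ is the solvability condition.
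\end{proof}

Let $\nu$ be a multi-index with $|\nu|=3$ and $P=\xi^\nu/\nu!$. Since $P(\cdot+i)-P\in V$, the function $\Pi P-P$ is periodic, and consequently $a(\Pi P-P,\phi)=0$. By Lemma~\ref{lem:Cell} there is a unique periodic function $\chi_\nu$ with
\begin{equation}\label{eq:chi}
 \frac{\xi^\nu}{\nu!}+\chi_\nu\in V,\qquad\chi_\nu(0)=0,\qquad
 a(\chi_\nu,v)=0\quad\forall\,v\in V_c.
\end{equation}
For $x\in\O$ and $\sigma\in\Sigma$ we define
\begin{equation*}
 \chi(x,\xi)=\sum_{|\nu|=3}\p^\nu\psi(x)\chi_\nu(\xi),\qquad
 \Gamma(x,\sigma)=\chi(x,\sigma)-\min_{\sigma'\in\Sigma}\chi(x,\sigma').
\end{equation*}
Let $\sigma_*(x)\in\Sigma$ be a zero of $\Gamma(x,\cdot)$ and
\begin{equation*}
 \tau(x)=\min\{\Gamma(x,\sigma):\,\sigma\in\Sigma,\ \sigma\neq\sigma_*(x)\},
\end{equation*}
with $\tau=\infty$ if $\#\Sigma=1$. Near a point where $\tau>0$, the function $\sigma_*$ is constant and $\tau$ is bounded away from $0$.

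\begin{lemma}\label{lem:Explicit}
Let $\beta=b^3(1-2b)/3$. For the PUM we have
\begin{equation}\label{eq:Gamma}
 \Gamma(x,bs)=\beta\sum_{k=1}^2\big(|\p_k^3\psi(x)|+s_k\,\p_k^3\psi(x)\big)
 \qquad\forall\,s\in\{-1,0,1\}^2,
\end{equation}
and hence $\tau=\beta\min(|\p_1^3\psi|,|\p_2^3\psi|)$.
\end{lemma}
\begin{proof}
Since $V$ contains the biquadratic polynomials, $\chi_{(2,1)}=\chi_{(1,2)}=0$. Put
\begin{equation*}
 g(t)=(3b^2-4b^3)t-t^3,\qquad E(t)=\sum_{j\in\Z}\omega(t-j)g(t-j).
\end{equation*}
The function $E$ is odd, periodic and $C^1$, and $E=g$ on $[-b,b]$. Each $t^3+g(t-j)$ is quadratic, so $\xi_1^3+E(\xi_1)$ belongs to $V$.

We claim that $\int_\R E''(\omega q)''\,dt=0$ for every quadratic $q$. For $q=1$ and $q=t^2$ the integrand is odd. For $q=t$ the integral equals $\int_0^1E''\Phi''\,dt$, where
\begin{equation*}
 \Phi(t)=\sum_{j\in\Z}(t-j)\omega(t-j)=t-\omega(t-1)\qquad\text{on }[0,1].
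\end{equation*}
Now $\Phi''$ is a multiple of $t-\frac12$ on $(b,1-b)$ and vanishes on the rest of $(0,1)$, while
\begin{equation*}
 \int_b^{1-b}E''(t)\big(t-\tfrac12\big)\,dt=(1-2b)g'(b)+2g(b)=0.
\end{equation*}
This proves the claim. It follows that $\chi_{(3,0)}=E(\xi_1)/6$ and $\chi_{(0,3)}=E(\xi_2)/6$. Since $E(0)=0$ and $E(\pm b)=\pm6\beta$, we obtain \eqref{eq:Gamma}.
\end{proof}

Next we construct, for any periodic method, a discrete plate that follows a quartic polynomial and is supported at one node in each cell. From now on $\sigma_*$ is a point of $\Sigma$ and $p_i=\sigma_*+i$.

\begin{lemma}\label{lem:Quartic}
Let $P$ be a homogeneous polynomial of degree four and $t\in\R$. There exists $Y\in V$ such that $Y(p_i)=P(p_i)$ for all $i\in\Z^2$ and
\begin{gather}
 a(Y,v)=(\Delta^2P-t,v)+t\sum_iv(p_i)\qquad\forall\,v\in V_c,\label{eq:Y1}\\
 |Y(\xi)-P(\xi)|\leq C\big(|D^4P|+|t|\big)(1+|\xi|)\qquad\forall\,\xi\in\R^2.\label{eq:Y2}
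\end{gather}
\end{lemma}
\begin{proof}
Let $F=P+\sum_{|\nu|=3}(\p^\nu P)\chi_\nu\in W$. For $i\in\Z^2$ the polynomial $q=P(\cdot+i)-P$ is cubic, and
\begin{equation*}
 F(\cdot+i)-F=q+\sum_{|\nu|=3}(\p^\nu q)\chi_\nu\in V.
\end{equation*}
Hence $\Pi F-F$ is periodic. An integer translation therefore changes $\Pi F-P$ by a linear combination of the $\chi_\nu$. In view of \eqref{eq:chi}, the functional $\ell(v)=a(\Pi F-P,v)$ is translation invariant on $V_c$.

By (P3), the coefficients of $\Pi\eta_R$ are $\eta_R(i)c_l+O(R^{-1})$, so that
\begin{equation*}
 \ell(\Pi\eta_R)=\ell(\phi)\sum_i\eta_R(i)+O(R).
\end{equation*}
On the other hand $|\Pi F-P|_{H^2(Q_R)}=O(R^2)$, and \eqref{eq:Cutoff} gives $\ell(\Pi\eta_R)=O(R)$. Since $\sum_i\eta_R(i)$ grows like $R^2$, we conclude that $\ell(\phi)=0$.

We also have $\sum_i\phi(p_i)=1=(1,\phi)$. Lemma~\ref{lem:Cell} thus provides a periodic $w\in V$ with $w(0)=0$ and
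\begin{equation*}
 a(w,v)=-\ell(v)+t\sum_iv(p_i)-(t,v)\qquad\forall\,v\in V_c.
\end{equation*}
Then $\Pi F+w$ satisfies \eqref{eq:Y1}. The function $\Pi F+w-P$ is the sum of a periodic function and $\sum(\p^\nu P)\chi_\nu$. It has linear growth and agrees with an affine function at the points $p_i$. We obtain $Y$ by subtracting this affine function from $\Pi F+w$. The constant in \eqref{eq:Y2} is uniform because $Y$ depends linearly on $(P,t)$.
\end{proof}

\section{A Decay Estimate}\label{sec:Decay}
We begin with a discrete Caccioppoli inequality.

\begin{lemma}\label{lem:Caccioppoli}
Let $R$ be sufficiently large, $w\in V$ and $M=\|w\|_{L_\infty(Q_R)}$. Then $v=\Pi(\eta_R^4w)$ belongs to $V(Q_R)$, $\|v\|_{L_\infty(\R^2)}\leq CM$, and
\begin{equation*}
 a(w,v)\geq\tfrac12|w|_{H^2(Q_{R/2})}^2-CR^{-2}M^2.
\end{equation*}
\end{lemma}
\begin{proof}
The first two assertions follow from (P3). The sums below run over the $O(R^2)$ cells $T$ for which $T^*$ meets the support of $\eta_R$. These $T^*$ lie in $Q_R$, and $v$ vanishes on the other cells. Put $\eta_T=\max_{T^*}\eta_R$,
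\begin{equation*}
 S^2=\sum_T\eta_T^4|w|_{H^2(T)}^2\qquad\text{and}\qquad
 B^2=\sum_T\eta_T^2|w|_{H^1(T^*)}^2.
\end{equation*}
The estimate \eqref{eq:Super}, applied at a point where $\eta_R=\eta_T$, yields
\begin{equation*}
 \|D^2v-\eta_T^4D^2w\|_{L_2(T)}\leq C\eta_T^2\big(R^{-1}\eta_T|w|_{H^1(T^*)}+R^{-2}M\big),
\end{equation*}
and therefore $a(w,v)\geq S^2-CSR^{-1}(B+M)$.

Since $\eta_T\leq\eta_R+CR^{-1}$ on $T^*$ and $|w|_{H^1(T^*)}\leq CM$, we have $B^2\leq C\int\eta_R^2|\nabla w|^2d\xi+CM^2$. Integration by parts gives
\begin{equation*}
 \int\eta_R^2|\nabla w|^2d\xi=-\int\eta_R^2w\Delta w\,d\xi+\frac12\int w^2\Delta(\eta_R^2)\,d\xi
 \leq CRMS+CM^2.
\end{equation*}
By Young's inequality,
\begin{equation*}
 a(w,v)\geq S^2-CS^{3/2}(M/R)^{1/2}-CS(M/R)\geq\tfrac12S^2-C(M/R)^2.
\end{equation*}
It remains to note that $S\geq|w|_{H^2(Q_{R/2})}$.
\end{proof}

If $Q$ is an axis-parallel square of side $s\geq8$, then
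\begin{equation}\label{eq:Sampling}
 \|w\|_{L_\infty(Q)}\leq C\Big(s|w|_{H^2(Q)}+s^{-2}\sum_{p_i\in Q}|w(p_i)|\Big)
 \qquad\forall\,w\in H^2(Q).
\end{equation}
For affine $w$ this holds because $|w|\geq\frac12\|w\|_{L_\infty(Q)}$ on a corner square of side $s/4$, which contains at least $s^2/64$ of the $p_i$. A general $w$ is uniformly within $Cs|w|_{H^2(Q)}$ of an affine function, by the Bramble--Hilbert lemma.

The next lemma takes the place of the maximum principle. It says that a positive pressure suppresses any deviation that is small compared with $R^4$.

\begin{lemma}\label{lem:Decay}
Given $0<\mu_0\leq\mu_1$, there exist $\eps\in(0,1]$, $R_0\geq1$ and $C_\sharp\geq1$ with the following property. Let $R\geq R_0$, $t\in[\mu_0,\mu_1]$ and $0\leq\gamma\leq\eps^2$. Suppose that $e\in V$, $\Lambda:\cN\cap Q_R\to[0,\infty)$ and a function $k$ with $\|k\|_{L_\infty(Q_R)}\leq\gamma$ satisfy
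\begin{subequations}\label{eq:Model}
\begin{alignat}{2}
 a(e,v)+t\sum_iv(p_i)&=\sum_p\Lambda(p)v(p)+(k,v)&\qquad&\forall\,v\in V(Q_R),\label{eq:M1}\\
 e(p_i)&\geq-\gamma R^4&&\text{if }p_i\in Q_R,\label{eq:M2}\\
 e(p)&\leq\gamma R^4&&\text{if }\Lambda(p)>0.\label{eq:M3}
\end{alignat}
\end{subequations}
Put $X(\rho)=\rho^{-4}\|e\|_{L_\infty(Q_\rho)}$. If $X(R)\leq\eps$, then $\Lambda$ is not identically zero and
\begin{equation}\label{eq:Decay}
 X(R/2)\leq\tfrac12X(R)+C_\sharp\sqrt\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Write $X=X(R)$ and $w=e-\gamma R^4$, so that $M=\|w\|_{L_\infty(Q_R)}\leq(X+\gamma)R^4$. We test \eqref{eq:M1} with $v=\Pi(\eta_R^4w)$, which equals $\eta_R^4w$ on $\cN$. By \eqref{eq:M3} we have $\sum\Lambda(p)v(p)\leq0$. By \eqref{eq:M2} we have $w(p_i)\geq|w(p_i)|-4\gamma R^4$ for $p_i\in Q_R$. Lemma~\ref{lem:Caccioppoli} and $X,\gamma\leq1$ now give
\begin{align}\label{eq:Energy}
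 |w|_{H^2(Q_{R/2})}^2+\sum_{p_i\in Q_{R/2}}|w(p_i)|
 &\leq C\big(R^{-2}M^2+\gamma R^6+\gamma R^2M\big)\\
 &\leq CR^6(X^2+\gamma).\notag
\end{align}
Let $8/R\leq\theta\leq1$. Applying \eqref{eq:Sampling} on the squares of side $\theta R$ contained in $Q_{R/2}$, we find
\begin{equation*}
 X(R/2)\leq16\gamma+C_1\theta(X^2+\gamma)^{1/2}+C_1\theta^{-2}(X^2+\gamma),
\end{equation*}
where $C_1\geq1$ does not depend on $\theta$. This implies \eqref{eq:Decay} if we choose $\theta=1/(4C_1)$, $R_0\geq8/\theta$ and $\eps\leq\theta^2/(4C_1)$.

Finally we test \eqref{eq:M1} with $v=\Pi\eta_{R/2}$. Since $\sum_iv(p_i)\geq R^2/16$, it follows from \eqref{eq:Cutoff} and \eqref{eq:Energy} that
\begin{equation*}
 \sum_p\Lambda(p)v(p)\geq(\mu_0/16-C\eps)R^2.
\end{equation*}
The right-hand side is positive if $\eps$ is small enough.
\end{proof}

\section{The Local Structure of the Active Set}\label{sec:Local}
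Let $G$ be a compact subset of $\{x\in\O:\,\mu(x)>0\}$. For small $r$, let $m(r)$ be the supremum of $|f(x)-f(y)|+|D^4\psi(x)-D^4\psi(y)|$ over $y\in G$ and $x\in y+Q_r$. Then $m(r)\to0$ as $r\to0$.

\begin{theorem}\label{thm:Local}
For any periodic method there are positive constants $\eps_0$, $r_0$, $L$ and $C$, depending only on the method, the data and $G$, with the following property. Let $y\in G$ be the center of a cell, and suppose that
\begin{equation}\label{eq:Small}
 \|u_h-\psi\|_{L_\infty(y+Q_r)}+h^3\leq\eps_0r^4
\end{equation}
for some $r\in(0,r_0]$. Then $y+Q_{Lh}$ contains an active node, and
\begin{equation}\label{eq:Gap}
 \big|(u_h-\psi)(y+h\sigma)-h^3\Gamma(y,\sigma)\big|\leq Ch^4\qquad\forall\,\sigma\in\Sigma.
\end{equation}
If in addition $\tau(y)\geq Lh$, then $p=y+h\sigma_*(y)$ is active, $u_h>\psi$ at all other nodes of the cell, and
\begin{equation}\label{eq:Force}
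 |h^{-2}\lambda_h(p)-\mu(y)|\leq C\Big(\sqrt{m(r)}+\frac hr+\Big(\frac h{\tau(y)}\Big)^{3/2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
We take $\eps_0,r_0\leq1$. Then \eqref{eq:Small} implies $h/r\leq r_0^{1/3}$. If $r_0$ is small, $y+Q_r$ therefore stays in a fixed compact subset of $\O$ and avoids the boundary layer in (P4). We rescale by
\begin{equation*}
 U(\xi)=h^{-4}u_h(y+h\xi),\quad\Psi(\xi)=h^{-4}\psi(y+h\xi),\quad
 \Lambda(p)=h^{-2}\lambda_h(y+hp)
\end{equation*}
on $Q_{r/h}$, and extend $U$ to a member of $V$.

Write the fourth order Taylor polynomial of $\Psi$ at $0$ as $P=P_3+P_4$, where $P_3$ has degree at most three and $P_4$ is homogeneous of degree four. Then $D^3P_3=h^{-1}D^3\psi(y)$ and $D^4P_4=D^4\psi(y)$. Let $Y$ be given by Lemma~\ref{lem:Quartic} for $P_4$, $t=\mu(y)$ and $\sigma_*=\sigma_*(y)$, and put
\begin{equation*}
 e=U-\big[P_3+h^{-1}\big(\chi(y,\cdot)-\chi(y,\sigma_*)\big)\big]-Y.
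\end{equation*}
By \eqref{eq:chi}, the function in brackets belongs to $V$ and is $a$-orthogonal to $V_c$. Since $\Delta^2P_4-t=f(y)$, it follows from \eqref{eq:KKT1} and \eqref{eq:Y1} that $e\in V$ satisfies \eqref{eq:M1} for every $R\leq r/h$, with $k(\xi)=f(y+h\xi)-f(y)$.

There is a constant $C_2\geq1$ such that
\begin{equation}\label{eq:Remainders}
 |P-\Psi|\leq C_2m(r)R^4\quad\text{and}\quad|Y-P_4|\leq C_2R\qquad\text{on }Q_R
\end{equation}
for $1\leq R\leq r/h$. At a node $p\in\sigma+\Z^2$ we have
\begin{equation}\label{eq:Identity}
 (U-\Psi)(p)=e(p)+\big[h^{-1}\Gamma(y,\sigma)+(Y-P_4)(p)\big]+(P-\Psi)(p).
\end{equation}
By \eqref{eq:KKT2}, the left-hand side is nonnegative, and it is zero if $\Lambda(p)>0$. The bracket vanishes if $\sigma=\sigma_*$, and otherwise it is at least $\tau(y)/h-C_2R$ for $p\in Q_R$. Hence \eqref{eq:M2}, \eqref{eq:M3} and the bound for $k$ hold with
\begin{equation*}
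 \gamma=\gamma(R)=C_2m(r)+R^{-4}\max\big(0,\,C_2R-\tau(y)/h\big).
\end{equation*}
The last term vanishes unless $R>\tau(y)/(C_2h)$, and so
\begin{equation}\label{eq:gamma}
 \gamma(R)\leq C_2m(r)+C_2\min\big(R^{-1},\,C_2h/\tau(y)\big)^3.
\end{equation}
At the largest scale, \eqref{eq:Small}, \eqref{eq:Remainders} and the definition of $e$ give
\begin{equation*}
 X(r/h)\leq C\big(\eps_0+m(r)\big).
\end{equation*}

Let $\eps$, $R_0$ and $C_\sharp$ be the constants of Lemma~\ref{lem:Decay} for $\mu_0=\min_G\mu$ and $\mu_1=\max_G\mu$, and let $\gamma_0=\eps^2/(2C_\sharp)^2$. We fix $R_1\geq\max(R_0,d+3)$ with $C_2R_1^{-3}\leq\gamma_0/2$. We then choose $\eps_0$ and $r_0$ so small that $X(r/h)\leq\eps$, $C_2m(r)\leq\gamma_0/2$ and $r/h\geq R_1$.

For $R_1\leq R\leq r/h$ we now have $\gamma(R)\leq\gamma_0$, and by \eqref{eq:Decay} the inequality $X(R)\leq\eps$ implies $X(R/2)\leq\eps$. By induction, Lemma~\ref{lem:Decay} applies at every radius $2^{-j}r/h\geq R_1$. Let $\bar R=2^{-n}r/h\in[R_1,2R_1)$ be the last of these radii. Then $\Lambda$ does not vanish identically on $Q_{\bar R}$, which is the first assertion if $L\geq2R_1$. Moreover $|e|\leq(2R_1)^4$ on $Q_{R_1}$, and \eqref{eq:Gap} follows from \eqref{eq:Remainders} and \eqref{eq:Identity}.

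Suppose now that $\tau(y)\geq Lh$. Iterating \eqref{eq:Decay} and using \eqref{eq:gamma}, we obtain
\begin{equation*}
 X(\bar R)\leq2^{-n}+C\big(m(r)+(h/\tau(y))^3\big)^{1/2},
 \qquad\text{where }2^{-n}\leq2R_1h/r.
\end{equation*}
Let $\zeta\in C_c^\infty(Q_1)$ be a fixed function that equals $1$ at $\sigma_*$ and vanishes on the rest of $\cN$. Testing \eqref{eq:M1} with $\Pi\zeta$ and using an inverse estimate, we find
\begin{equation*}
 |\Lambda(\sigma_*)-\mu(y)|\leq C\|e\|_{L_\infty(Q_{R_1})}+Cm(r),
\end{equation*}
and \eqref{eq:Force} follows.

The constants in \eqref{eq:Gap} and \eqref{eq:Force} do not change if we decrease $r_0$ and increase $L$. We can therefore arrange that the right-hand side of \eqref{eq:Force} is less than $\mu_0$ and that $L$ exceeds the constant in \eqref{eq:Gap}. Then $y+h\sigma_*$ is active, and $u_h-\psi\geq(L-C)h^4>0$ at the other nodes of the cell.
\end{proof}

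\begin{corollary}\label{cor:PUMLocal}
For the PUM there is a constant $L_G$ such that the following holds for all sufficiently small $h$. If the center $y\in G$ of a cell satisfies
\begin{equation}\label{eq:Deep}
 \dist(y,\O\setminus I)\geq L_Gh^{\alpha/4},
\end{equation}
then for all $s\in\{-1,0,1\}^2$, uniformly in $y$,
\begin{equation*}
 (u_h-\psi)(y+bhs)=\frac{b^3(1-2b)}3\,h^3\sum_{k=1}^2
 \big(|\p_k^3\psi(y)|+s_k\,\p_k^3\psi(y)\big)+O(h^4).
\end{equation*}
If also $|\p_k^3\psi(y)|\geq L_Gh$ for $k=1,2$, then exactly one node of the cell is active, namely
\begin{equation*}
 y-bh\big(\sgn\p_1^3\psi(y),\,\sgn\p_2^3\psi(y)\big).
\end{equation*}
\end{corollary}
\begin{proof}
Let $r=\frac12L_Gh^{\alpha/4}$. For small $h$ we have $r\leq r_0$ and $u=\psi$ on $y+Q_r$. If $L_G$ is large enough, \eqref{eq:Error} implies \eqref{eq:Small}. The assertions follow from Theorem~\ref{thm:Local} and Lemma~\ref{lem:Explicit}, provided $L_G\geq L/\beta$.
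\end{proof}

\begin{remark}\label{rem:Example}\rm
The experiments in \cite{BDS18} use $\O=(-0.5,0.5)^2$, $f=0$ and $\psi=1-5|x|^2+|x|^4$. Here $\mu=64$ and $\p_k^3\psi=24x_k$, and we can take $G=I$. Apart from a layer of width $O(h^{1/4})$ along $\p I$ and strips of width $O(h)$ along the axes, every cell in $I$ has exactly one active node: the one nearest to the origin.
\end{remark}

\section{The Density of the Active Set}\label{sec:Global}
The next lemma allows us to verify \eqref{eq:Small} without any knowledge of the free boundary. It is a pointwise differentiability statement in the spirit of Calder\'on and Zygmund \cite{CZ}, and we include a proof for completeness.

\begin{lemma}\label{lem:Flat}
For almost every $x\in I$ we have $\mu(x)\geq0$ and $\|u-\psi\|_{L_\infty(x+Q_r)}=o(r^4)$ as $r\to0$.
\end{lemma}
\begin{proof}
Let $w=u-\psi$. By \eqref{eq:OP}, $\lambda=\Delta^2u-f$ is a nonnegative distribution, so $\Delta^2w=\lambda-\mu$ is a locally finite measure. Denote by $B_r$ the disc of radius $r$ about $x$. For almost every $x\in I$ we have $|B_r\setminus I|=o(r^2)$ and $|\Delta^2w|(B_r)=O(r^2)$. Fix such a point. We use the estimate
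\begin{equation}\label{eq:Interior}
 \|w\|_{L_\infty(B_{r/2})}+r\|\nabla w\|_{L_\infty(B_{r/2})}
 \leq C\big(r^{-2}\|w\|_{L_1(B_r)}+r^2|\Delta^2w|(B_r)\big).
\end{equation}
To prove it, scale to $r=1$ and subtract from $w$ the convolution of $(\Delta^2w)|_{B_1}$ with the fundamental solution $|z|^2\log|z|/(8\pi)$, which is $C^1$. The difference is biharmonic in $B_1$ and satisfies the usual interior estimates.

Let $S(r)=r^{-4}\|w\|_{L_\infty(B_r)}$. Since $w=0$ on $I$, \eqref{eq:Interior} gives $S(r/2)\leq\frac12S(r)+C$ for small $r$. Thus $S$ is bounded near $0$, and \eqref{eq:Interior} shows that $\|\nabla w\|_{L_\infty(B_{2r})}=O(r^3)$. Every point of $B_r$ is within $o(r)$ of $I$, so $S(r)\to0$.

Finally, with $\zeta=\eta_r(\cdot-x)$,
\begin{equation*}
 0\leq\int\zeta\,d\lambda=(w,\Delta^2\zeta)+(\mu,\zeta)=r^2\big(\mu(x)(1,\eta)+o(1)\big),
\end{equation*}
which gives $\mu(x)\geq0$.
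\end{proof}

Let $y_h(x)$ be the center of the cell that contains $x$, and let $I_h$ be the union of the cells that contain an active node.

\begin{theorem}\label{thm:Global}
Consider a periodic method, and suppose that $\mu\neq0$ and $\tau>0$ almost everywhere on $I$. Then, for almost every $x\in I$, the cell containing $x$ has exactly one active node for all sufficiently small $h$. This node is $p_h=y_h(x)+h\sigma_*(x)$, and $h^{-2}\lambda_h(p_h)\to\mu(x)$. Moreover,
\begin{equation}\label{eq:Limits}
 \lim_{h\to0}h^2\,\#\fA_h=|I|\qquad\text{and}\qquad
 \lim_{h\to0}\big(|I_h\setminus I|+|I\setminus I_h|\big)=0.
\end{equation}
The same is true if $\fA_h$ is replaced by $\{p\in\cN_h:\,u_h(p)=\psi(p)\}$.
\end{theorem}
\begin{proof}
The following argument applies to both sets of nodes. Let $n_h(x)$ be the number of active nodes in the cell containing $x$. The function $u-\psi$ is continuous on $\bar\O$ and positive outside $I$. By (P5), any given neighborhood of $I$ contains all active nodes once $h$ is small. Hence $n_h\leq\#\Sigma$ for small $h$, and for each $x\notin I$ we eventually have $n_h(x)=0$.

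Almost every $x\in I$ satisfies the conclusion of Lemma~\ref{lem:Flat} together with $\mu(x)>0$ and $\tau(x)>0$. Let $G$ be a closed square about such a point on which $\mu>0$, $\sigma_*$ is constant and $\tau$ is bounded away from $0$. For every sufficiently small $r$ we have
\begin{equation*}
 \|u-\psi\|_{L_\infty(x+Q_{2r})}\leq\tfrac12\eps_0r^4.
\end{equation*}
With $r$ fixed, (P5) shows that \eqref{eq:Small} holds at $y=y_h(x)$ for small $h$. Theorem~\ref{thm:Local} then gives $n_h(x)=1$, identifies the active node, and yields
\begin{equation*}
 \limsup_{h\to0}|h^{-2}\lambda_h(p_h)-\mu(x)|\leq C\sqrt{m(r)}.
\end{equation*}
We let $r\to0$. Since $n_h$ converges almost everywhere to the characteristic function of $I$, the limits \eqref{eq:Limits} follow by dominated convergence.
\end{proof}

\begin{corollary}\label{cor:Main}
Suppose that $\mu\neq0$ almost everywhere on $I$.
\begin{itemize}
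\item[(i)] If also $\p_1^3\psi\,\p_2^3\psi\neq0$ almost everywhere on $I$, then the PUM satisfies \eqref{eq:Ninth} for every $b\in(0,\frac12)$.
\item[(ii)] The elements in Section~\ref{subsec:Classical} satisfy \eqref{eq:Limits}, and for them $\#\fA_h/\#\cN_h\to|I|/|\O|$.
\end{itemize}
\end{corollary}
\begin{proof}
In case (i), $\tau>0$ almost everywhere on $I$ by Lemma~\ref{lem:Explicit}, and $h^2\#\cN_h\to9|\O|$. In case (ii), $\tau=\infty$ and $h^2\#\cN_h\to|\O|$.
\end{proof}

\begin{remark}\label{rem:Pressure}\rm
For $b=\frac13$ the interior nodes of the PUM form a uniform grid of spacing $h/3$, and it is tempting to read $(h/3)^{-2}\lambda_h$ as the contact pressure. In case (i), for almost every $x\in I$, this quantity eventually vanishes at eight nodes of the cell containing $x$ and tends to $9\mu(x)$ at the ninth.
\end{remark}

\begin{remark}\label{rem:Nonempty}\rm
We do not prove that $|I|>0$ for the particular data in Remark~\ref{rem:Example}, but smooth data with this property are easy to construct. Let $B$ be an open disc with $\bar B\subset\O$, and let $u\in C_c^\infty(\O)$ satisfy $\p_1^3u\,\p_2^3u\neq0$ on $B$. Choose smooth functions $w,\lambda\geq0$ on $\R^2$ with $\{w=0\}=\bar B$ and $\{\lambda>0\}=B$. Then $u$ solves \eqref{eq:OP} for $\psi=u-w$ and $f=\Delta^2u-\lambda$. We have $I=\bar B$, and all hypotheses of Corollary~\ref{cor:Main} on the data hold.
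\end{remark}

\section{The Auxiliary Systems}\label{sec:Auxiliary}
We return to the PUM and consider the last linear system of the primal-dual active set algorithm, which is posed on $\cN_h\setminus\fA_h$. In the situation of Corollary~\ref{cor:Main}(i), it asymptotically retains at least $8/9$ of all unknowns, however large the coincidence set is. The subdomain problems inside $I$ therefore do not disappear. They are nevertheless easy to solve.

For a subdomain $D$, let $\widetilde V_D$ be the span of the basis functions associated with the inactive nodes in $D$.

\begin{theorem}\label{thm:Subdomain}
Let $G$ be a compact subset of $\{x\in\O:\,\mu(x)>0\}$. For the PUM there exist $L'$ and $C$ such that, for all sufficiently small $h$ and all $D\subset G$ with $\dist(D,\O\setminus I)\geq L'h^{\alpha/4}$,
\begin{equation*}
 C^{-1}h^{-2}\sum_{p\in\cN_h}v(p)^2\leq a(v,v)\leq Ch^{-2}\sum_{p\in\cN_h}v(p)^2
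 \qquad\forall\,v\in\widetilde V_D.
\end{equation*}
\end{theorem}
\begin{proof}
The upper bound is an inverse estimate. For the lower bound, apply Theorem~\ref{thm:Local} on a compact neighborhood of $G$ in $\{\mu>0\}$ and fix an integer $n\geq10L$. As in the proof of Corollary~\ref{cor:PUMLocal}, if $L'$ is large and $h$ is small, then \eqref{eq:Small} holds at all cell centers within distance $(n+1)h$ of $D$.

Let $y$ be the center of a cell that meets $D$. Each of the three squares obtained by translating $Q_{Lh}$ to $y$, $y+(nh,0)$ and $y+(0,nh)$ contains an active node. These three nodes are the vertices of a shape regular triangle in $y+Q_{2nh}$ whose diameter is comparable to $nh$, and $v$ vanishes at them. The standard estimate for affine interpolation gives
\begin{equation*}
 \|v\|_{L_\infty(y+Q_{2nh})}\leq Ch|v|_{H^2(y+Q_{2nh})}.
\end{equation*}
We square this estimate and sum over $y$, using the bounded overlap of the squares.
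\end{proof}

\begin{remark}\label{rem:Jacobi}\rm
The stiffness matrices of such subdomains have condition numbers that are bounded independently of $h$ and of the size of $D$. No condition on the third derivatives of $\psi$ is needed. For the final active set, the Cholesky solves used on these subdomains in \cite{BDS18} can thus be replaced by multiplication by $h^2$. This changes the one-level and two-level condition numbers by at most a constant factor.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
We have shown that, for conforming periodic discretizations, the active nodes inside a region of contact with positive pressure are selected by the corrector for cubic polynomials, as long as that corrector has a unique lowest node. For the flat-top PUM this leaves one node in nine.

Some cases remain open. If the corrector has several lowest nodes, \eqref{eq:Gap} excludes the other nodes but does not decide among these. For example, at most three of the nine nodes are active in a cell that satisfies \eqref{eq:Deep} and on which one of $|\p_1^3\psi|$ and $|\p_2^3\psi|$ exceeds a large multiple of $h$. We have not treated contact regions where $\mu=0$, nonconforming methods or unstructured meshes, and we do not claim that the width $h^{\alpha/4}$ in \eqref{eq:Deep} is optimal.

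Our results concern the final active set only. The iteration counts reported in \cite{BDS18} reach $66$ even when the algorithm starts from the solution on the previous mesh, whereas no growth was observed in \cite{PH} for a membrane with such starting values. It would be interesting to know how much of this difference is due to the pattern found here, which has to be formed anew on every mesh.

\end{document}
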